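\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{center}
{\Large\bf Quantum Network Coding with Classical Communication:\\[2mm]
A Short Proof from Reversible Computation}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
In the $k$-pair problem, each of $k$ sources in a directed acyclic network has a message for its own target. Kobayashi, Le Gall, Nishimura and R\"otteler proved that every classical solution, linear or not, yields a perfect quantum solution if one classical symbol may also be sent in each direction of each edge. Their proof follows an entangled state through a sequence of Fourier measurements and cancels the resulting phases. We give a simpler proof of the same theorem, with the same communication bounds, in which no phase and no intermediate entangled state is computed. We move the messages by a reversible classical computation, and observe that every transmission that the network does not allow can be replaced by one classical symbol.

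\section{Introduction}

Network coding, introduced by Ahlswede, Cai, Li and Yeung~\cite{ACLY}, lets the nodes of a network compute on the messages they relay. The standard example is the butterfly network, where two bits cross a shared bottleneck in the form of their sum.

With qubits in place of bits, perfect transmission through the butterfly network is impossible~\cite{HINRY,LOW}. Classical side communication removes the obstacle. Kobayashi, Le Gall, Nishimura and R\"otteler showed that, when such communication is free, every linear solution of a classical $k$-pair problem gives a quantum solution~\cite{KLNR09}. They then extended this to arbitrary solutions, and reduced the classical communication to one symbol in each direction of each edge~\cite{KLNR11}.

The proof in Ref.~\cite{KLNR11} runs the classical scheme in superposition and describes the resulting state by global encoding functions. It measures the unwanted registers in the Fourier basis and computes the state after each measurement. It then defines two families of correction operators, one for the intermediate registers and one for the inputs, and checks that they cancel the phases. We show that these calculations can be omitted.

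\medskip
{\bf Our contribution.}
We reprove the theorem of Ref.~\cite{KLNR11} by treating correctness and communication cost separately. For correctness, we let registers travel freely: run the classical scheme, undo the intermediate values, and subtract the outputs from the inputs. This only permutes basis states, so it can be checked on classical inputs. For the cost, we note that each register making a forbidden trip is shifted on arrival and then discarded. Such a register may as well be measured before it leaves, which makes its trip classical (Lemma~\ref{lem}).

The saving comes from the fact that Lemma~\ref{lem} is an identity between channels. It has no hypothesis on the state, so there is no need to know the state when applying it. The improvement is in the proof only: once unwound, the protocol is equivalent to that of Ref.~\cite{KLNR11}.

\medskip
{\bf Related work.}
The three passes through the network, and the reuse of the classical scheme in the last pass, come from Ref.~\cite{KLNR11}. It contains the only earlier proof for nonlinear schemes that we know of; the later reformulations in Refs.~\cite{BR,BH} concern linear schemes.

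Both of our tools are standard. Uncomputation is due to Bennett~\cite{Ben}, and was applied to communication protocols by Cleve, van Dam, Nielsen and Tapp~\cite{CDNT}. Moving a measurement ahead of a gate with which it commutes is the device of Griffiths and Niu~\cite{GN}; see also~\cite[Section~4.4]{NC}. Zhou, Leung and Chuang~\cite{ZLC} used it to derive one-bit teleportation, which they attribute to Bennett and Gottesman, from a classical swap circuit. Mermin~\cite{Mer} derived ordinary teleportation in the same manner. Our proof carries their style of derivation over to networks. Lemma~\ref{lem} is the two-party form of the identity behind measurement-based uncomputation~\cite{Jon,Gid,KSS}. We claim no novelty for it, and prove it in full.

\section{\boldmath The $k$-pair problem}

\subsubsection*{\boldmath The classical $k$-pair problem.}
We work in the model of Ref.~\cite{KLNR11}. An instance consists of a directed acyclic graph $G=(V,E)$ with sources $s_1,\ldots,s_k$ and targets $t_1,\ldots,t_k$. No edge of $E$ enters a source. Each target has one incoming edge and no outgoing edge. The edges that do not enter a target are called \emph{internal}. Source $s_i$ receives its input on a virtual incoming edge, which is not counted in $E$.

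A \emph{coding scheme} over a finite alphabet $\Sigma$ assigns to each edge $e=(v,w)$ a function $f_e$, which computes the symbol on $e$ from the symbols entering $v$. (If nothing enters $v$, it is a constant.) The scheme is a \emph{solution} if, for all inputs $x_1,\ldots,x_k\in\Sigma$, each target $t_i$ receives $x_i$.

\subsubsection*{\boldmath The quantum $k$-pair problem.}
A \emph{register} is a quantum system with state space $\mathbb{C}^d$. Each source $s_i$ receives a register $\sfS_i$, and the joint state of these registers is arbitrary. Nodes may perform any local operations and share no prior entanglement. Each edge may carry one register in its own direction, and classical messages in both directions. The instance is \emph{solvable over $\mathbb{C}^d$} if some protocol transfers every state of $(\sfS_1,\ldots,\sfS_k)$ exactly to registers $(\sfT_1,\ldots,\sfT_k)$, with $\sfT_i$ held by $t_i$.

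\section{Main result}

\begin{theorem}[Kobayashi, Le Gall, Nishimura and R\"otteler~\cite{KLNR11}]\label{main}
If an instance of the $k$-pair problem on a directed acyclic graph $G=(V,E)$ has a classical solution over a finite alphabet $\Sigma$, then its quantum version is solvable over $\mathbb{C}^{|\Sigma|}$. The protocol needs at most one classical symbol from $\Sigma$ in each direction of each edge, and hence at most $2|E|\lceil\log_2|\Sigma|\rceil$ classical bits altogether.
\end{theorem}

Deleting the unused edges before applying the theorem gives the corollary noted in the same paper.

\begin{corollary}
If an instance has a classical solution over $\{0,1\}$ that sends $C$ bits, then its quantum version is solvable over $\mathbb{C}^2$ with at most $C$ qubits and $2C$ classical bits.
\end{corollary}

\section{Protocol}

\subsection{Quantum operators}

Put $d=|\Sigma|$ and identify $\Sigma$ with $\mathbb{Z}_d$ in any way. Each register has a basis $\{\ket{z}\}_{z\in\Sigma}$, on which the shift acts by $X\ket{z}=\ket{z+1}$. Let $\sfA$ be a tuple of $m$ registers, $\sfB$ another register, and $f\colon\Sigma^m\to\Sigma$ any function. To \emph{add $f(\sfA)$ to $\sfB$}, or to \emph{subtract} it, is to apply the unitary operator
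\[
\sum_{y\in\Sigma^m}\ket{y}\bra{y}_{\sfA}\otimes X_{\sfB}^{\pm f(y)}\colon\quad
\ket{y}\ket{z}\mapsto\ket{y}\ket{z\pm f(y)}.
\]

\begin{lemma}\label{lem}
Suppose that node $v$ holds $\sfA$ and node $w$ holds $\sfB$. The operation
\begin{center}
``$w$ sends $\sfB$ to $v$, which subtracts $f(\sfA)$ from $\sfB$ and discards $\sfB$''
\end{center}
can be performed with $w$ sending one classical symbol from $\Sigma$ instead of $\sfB$. The effect is the same on every joint state of $\sfA$, $\sfB$ and any other registers.
\end{lemma}

\begin{proof}
Since $X$ is unitary, it has an orthonormal eigenbasis $\{\ket{\phi_a}\}_{a\in\Sigma}$. Node $w$ measures $\sfB$ in this basis and sends the outcome $a$. Node $v$ prepares $\ket{\phi_a}$ and uses it in place of $\sfB$, and $a$ is not used again. This amounts to inserting the measurement just before the subtraction $U$. Its projectors $P_a=\ket{\phi_a}\bra{\phi_a}_{\sfB}$ commute with $X_{\sfB}$, and hence with $U$. So for every state $\rho$,
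\[
\sum_a\Tr_{\sfB}\bigl(UP_a\,\rho\,P_aU^\dagger\bigr)
=\sum_a\Tr_{\sfB}\bigl(P_a\,U\rho U^\dagger P_a\bigr)
=\Tr_{\sfB}\bigl(U\rho U^\dagger\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Let $(f_e)_{e\in E}$ be a classical solution. Give each edge $e$ a register $\sfR_e$, which starts at the tail of $e$ in the state $\ket{0}$. Write $\sfT_i$ for the register of the edge entering $t_i$, and $\sfA_v$ for the registers of the edges entering $v$, with $\sfA_{s_i}=\sfS_i$. Since $G$ is acyclic, we can list the edges so that each comes after all those entering its tail. For the moment, allow registers to travel between any two nodes.

\begin{description}
\item[Part 1.] For each edge $e=(v,w)$ in the listed order, $v$ adds $f_e(\sfA_v)$ to $\sfR_e$ and sends $\sfR_e$ to $w$.
\item[Part 2.] For each internal edge $e=(v,w)$ in the opposite order, $w$ sends $\sfR_e$ to $v$, which subtracts $f_e(\sfA_v)$ from $\sfR_e$ and discards $\sfR_e$.
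\item[Part 3.] For all $i$ simultaneously, $s_i$ sends $\sfS_i$ to $t_i$, which subtracts $\sfT_i$ from $\sfS_i$ and discards $\sfS_i$.
\end{description}

Apart from the discarding, which can be postponed to the end, these steps only permute basis states. On input $\ket{x_1,\ldots,x_k}$, Part~1 runs the classical solution and so writes $x_i$ into $\sfT_i$. Part~2 subtracts from each $\sfR_e$ exactly what was added to it, since in the opposite order $\sfA_v$ is still at $v$ and unchanged. Part~3 leaves $x_i-x_i=0$ in $\sfS_i$. Thus $(\sfT_1,\ldots,\sfT_k)$ ends in $\ket{x_1,\ldots,x_k}$ and every other register ends in $\ket{0}$. By linearity, every input state is transferred exactly.

Part~1 sends one register along each edge, as the model allows. By Lemma~\ref{lem}, each transmission in Parts~2 and~3 can be replaced by one classical symbol without changing the output. In Part~2, this is one symbol backwards along each internal edge. In Part~3, it is one symbol from each $s_i$ to $t_i$, and the classical solution delivers these $k$ symbols using one symbol forwards along each edge.
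\end{proof}

To compare with Ref.~\cite{KLNR11}, take $\ket{\phi_a}=d^{-1/2}\sum_z\omega^{-az}\ket{z}$ with $\omega=\exp(2\pi\mathrm{i}/d)$. Subtracting $f(y)$ from a register in this state multiplies it by $\omega^{-af(y)}$. The subtractions in Parts~2 and~3 therefore act as the correction operators $Y_v$ and $Z_i$ of that paper. The proof above does not use this fact.

\section{Sharing EPR-pairs}

The second theorem of Ref.~\cite{KLNR11}, stated there for $|\Sigma|=2$, follows by stopping early.

\begin{theorem}
If an instance of the $k$-pair problem has a classical solution over $\Sigma$, then all $k$ pairs $(s_i,t_i)$ can simultaneously obtain a maximally entangled pair of $|\Sigma|$-dimensional registers. Each edge carries one register forwards and at most one classical symbol from $\Sigma$ backwards.
\end{theorem}

\begin{proof}
Parts~1 and~2, implemented by Lemma~\ref{lem}, have the stated cost. They perform the isometry $\bigotimes_i\ket{x_i}_{\sfS_i}\mapsto\bigotimes_i\ket{x_i}_{\sfS_i}\ket{x_i}_{\sfT_i}$. Apply it with each $\sfS_i$ prepared in the state $d^{-1/2}\sum_{x\in\Sigma}\ket{x}$.
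\end{proof}

\section*{Appendix: Example for the protocol}

Consider the butterfly network over $\mathbb{Z}_2$, with nodes and registers named as in the appendix of Ref.~\cite{KLNR11}. On a basis input, $\sfS_1$ holds $x_1$ and $\sfS_2$ holds $x_2$. Part~1 performs the rows of the following table from top to bottom.

\begin{center}
\begin{tabular}{llll}
\hline
Registers & Edges & Quantity added & Value\\
\hline
$\sfR_1,\ \sfR_2$ & $(s_1,n_3),\ (s_1,n_1)$ & $\sfS_1$ & $x_1$\\
$\sfR_3,\ \sfR_4$ & $(s_2,n_4),\ (s_2,n_1)$ & $\sfS_2$ & $x_2$\\
$\sfR_5$ & $(n_1,n_2)$ & $\sfR_2+\sfR_4$ & $x_1+x_2$\\
$\sfR_6,\ \sfR_7$ & $(n_2,n_3),\ (n_2,n_4)$ & $\sfR_5$ & $x_1+x_2$\\
$\sfT_1$ & $(n_4,t_1)$ & $\sfR_3+\sfR_7$ & $x_1$\\
$\sfT_2$ & $(n_3,t_2)$ & $\sfR_1+\sfR_6$ & $x_2$\\
\hline
\end{tabular}
\end{center}

Part~2 undoes the first four rows from bottom to top, which resets $\sfR_7,\ldots,\sfR_1$ to zero. Part~3 subtracts $\sfT_i$ from $\sfS_i$, which resets $\sfS_1$ and $\sfS_2$. By Lemma~\ref{lem}, each of these nine registers can make its last trip as one bit, the outcome of measuring it in the basis $(\ket{0}\pm\ket{1})/\sqrt{2}$. Seven of the bits go backwards along an edge. The other two reach the targets by the classical butterfly code.

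\end{document}
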